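# On the limit of the nearest neighbour estimator of a surrogate density for Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbour estimator of a surrogate density divides a count of neighbours by a count of close pairs. We find its limit for Gaussian data in an infinite-dimensional separable Banach space, when the box kernel is used and both the estimator and its target $f_0$ are normalised at a reference curve. Let $k_n\to\infty$, $k_n/n\to0$ and $k_{n+1}/k_n\to1$. The only possible positive, finite, non-random limits are the powers $f_0^{\theta}$, and we give a necessary and sufficient condition for such a limit to exist. For Brownian motion in $L^2[0,1]$, the exponent is $2$ when the reference curve is zero and $8/9$ when it is a typical path. In a Hilbert space, for either kind of reference curve, the estimator is consistent if and only if the counting function of the covariance eigenvalues is slowly varying. A consistent modification is given.

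**Keywords:** functional data; $k$-nearest neighbour method; small ball probability; regular variation; hypercontractivity

*AMS Subject Classifications:* 62G07; 62G20; 60G15

## 1. Introduction

Small ball probabilities are the usual substitute for a density in functional data analysis. When the probability of a small ball splits into a function of the centre times a function of the radius, the first factor is called a surrogate density. Related notions appear in Gasser, Hall, and Presnell (1998) and Delaigle and Hall (2010).

Ferraty, Kudraszow, and Vieu (2012) introduced a kernel estimator and a $k$-nearest neighbour ($k$NN) estimator of this factor. They proved that both are consistent when the factorisation holds uniformly over the space, and they recommended the second. Their infinite-dimensional example is Brownian motion, with target
$$f_0(\chi)=\exp\Big\{-\frac12\int_0^1\chi'(t)^2\,dt\Big\}.$$
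They point out that this example lies outside their model, but report satisfactory simulations.

Later work has used densities of principal components (Bongiorno and Goia 2017) or kernel-smoothed pseudo-densities (Ciollaro, Genovese, and Wang 2016). Gaussian small balls themselves are well understood: see Li and Shao (2001) and Nazarov and Petrova (2023) for fixed centres, and Dereich (2003) and Dereich and Lifshits (2005) for random ones. To our knowledge, however, the limit of the $k$NN estimator has not been identified for any infinite-dimensional Gaussian law.

This paper asks what that limit is, for the box kernel used in the Brownian example. In that example the answer is $f_0^2$, whenever $k\to\infty$ and $k/n\to0$. The cause is the normalisation. The estimator takes the proportion of close pairs as the volume of a ball, and evaluates it at a different radius for each curve. In infinite dimension, close pairs and neighbours of a fixed curve need not become rare at the same speed as the radius shrinks. The ratio of the two speeds appears in the limit as an exponent.

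Section 2 describes the model. Section 3 proves a law of large numbers for close pairs, valid in every norm as soon as their expected number diverges. Section 4 characterises the convergence of the estimator, and Section 5 computes the exponent and decides when it equals one. Brownian motion, the choice of $k$ and a consistent modification are treated in Section 6. Two technical lemmas are proved in Appendix 1.

## 2. The model

Let $(\mathcal F,\|\cdot\|)$ be an infinite-dimensional separable Banach space, with closed balls $B(\chi,h)$. Let $\gamma$ be a centred Gaussian measure with support $\mathcal F$ and covariance operator $Q:\mathcal F^*\to\mathcal F$. We observe independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$, and assume throughout that

**(H1)** $\mathbf X$ has a bounded, continuous and strictly positive density $w$ with respect to $\gamma$.

The Gaussian case is $w\equiv1$. We write $Z,Z_1,Z_2,Z_3$ for independent variables with law $\gamma$, and set
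$$\varphi_\chi(h)=P(\mathbf X\in B(\chi,h)),\qquad C(h)=P(\|\mathbf X_1-\mathbf X_2\|\le h),\qquad \phi(h)=\gamma(B(0,h)).$$
The function $C$ is the correlation integral of Grassberger and Procaccia (1983).

The map $h\mapsto\gamma(B(\chi,h))$ is log-concave with values in $(0,1)$, so it increases strictly and continuously from $0$ to $1$. By equivalence of measures, $\varphi_\chi$ and $C$ also increase strictly and continuously from $0$ to $1$. Moreover, as $h\to0$,
$$\varphi_\chi(h)\sim w(\chi)\,\gamma(B(\chi,h)),\qquad C(h)\sim E[w(Z/\sqrt2)^2]\;\phi(h/\sqrt2).\tag{1}$$
The first relation follows from continuity of $w$. The second follows by dominated convergence from the identity
$$C(h)=E\Big[w\Big(\frac{Z_1+Z_2}{\sqrt2}\Big)\,w\Big(\frac{Z_1-Z_2}{\sqrt2}\Big)\,1_{\{\|Z_2\|\le h/\sqrt2\}}\Big],$$
which holds by rotation invariance of $\gamma\otimes\gamma$.

Fix a *reference curve* $\chi_0\in\mathcal F$. Let $\mathcal S$ be the set of curves $\chi$ at which the surrogate density
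$$f_0(\chi)=\lim_{h\to0}\varphi_\chi(h)/\varphi_{\chi_0}(h)$$
exists and lies in $(0,\infty)$. For $\ell\in\mathcal F^*$ and $g=Q\ell$, the Cameron–Martin formula and continuity of $\ell$ show that $\chi_0+g\in\mathcal S$, with
$$f_0(\chi_0+g)=\frac{w(\chi_0+g)}{w(\chi_0)}\exp\{-\ell(\chi_0)-\ell(g)/2\}\tag{2}$$
(compare Dereich and Lifshits 2005, proof of Proposition 3.3). Letting $g$ run along a ray, we see that $f_0$ takes every value in $(0,1]$.

If $\chi_0=0$, then $\mathcal S$ contains the whole Cameron–Martin space. For $w\equiv1$, one has $f_0(\chi)=\exp(-|\chi|_\gamma^2/2)$ on that space, where $|\cdot|_\gamma$ is its norm (Borell 1977; Li and Shao 2001, Theorem 3.1).

## 3. The number of close pairs

Let
$$N(h)=\#\{i<j:\|\mathbf X_i-\mathbf X_j\|\le h\},\qquad m_n(h)=E[N(h)]=\binom n2C(h).$$

**Theorem 3.1** *Under (H1), there is a constant $c_w$ depending only on $\gamma$, $w$ and the norm, and equal to $1$ if $w\equiv1$, such that for all $n\ge2$ and $h>0$, with $m=m_n(h)$,*
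$$\operatorname{Var}N(h)\le m+4c_wm^{8/5}n^{-1/5},\tag{3}$$
$$|P(N(h)=0)-e^{-m}|\le 4m^2/n+4c_wm^{8/5}n^{-1/5}.\tag{4}$$
*Consequently, for every sequence $L_n\to\infty$,*
$$\operatorname*{plim}_{n\to\infty}\ \sup_{h:\,m_n(h)\ge L_n}\Big|\frac{N(h)}{m_n(h)}-1\Big|=0,\tag{5}$$
*where plim stands for the limit in probability.*

*Proof.* Let $C_3(h)$ be the probability that both $\mathbf X_2$ and $\mathbf X_3$ lie in $B(\mathbf X_1,h)$. Lemma 3.2 below gives $C_3(h)\le(\sup w)^3\phi(h/\sqrt2)^{8/5}$. The ratio $C(h)/\phi(h/\sqrt2)$ is continuous and positive, with positive limits at $0$ and $\infty$. Hence $C_3\le c_wC^{8/5}$, and
$$b_2:=n(n-1)(n-2)C_3(h)\le c_w(2m)^{8/5}\frac{n-2}{\{n(n-1)\}^{3/5}}\le4c_wm^{8/5}n^{-1/5}.$$
Disjoint pairs are independent, so $\operatorname{Var}N(h)\le m+b_2$. This is (3).

Theorem 1 of Arratia, Goldstein, and Gordon (1989), with two pairs declared neighbours when they intersect, bounds the left side of (4) by $b_1+b_2$. Here $b_1=\binom n2(2n-3)C(h)^2\le4m^2/n$, which proves (4).

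For (5), fix $\eta\in(0,1)$. Take the radii $h_j$ at which $m_n(h_j)=L_n(1+\eta)^j$, $j\ge0$, for as long as they exist. Add the radius $\infty$, at which $N=m_n$. By (3) and Chebyshev's inequality, the probability that $|N/m_n-1|>\eta$ at one of these radii is at most
$$\eta^{-2}\sum_j\big\{m_n(h_j)^{-1}+4c_w\,m_n(h_j)^{-2/5}\big\}=O(L_n^{-2/5}).$$
Outside this event, monotonicity places $N(h)/m_n(h)$ between $(1-\eta)/(1+\eta)$ and $(1+\eta)^2$ whenever $m_n(h)\ge L_n$. ∎

**Lemma 3.2** *For every $h>0$,*
$$P(\|Z_1-Z_2\|\le h,\ \|Z_1-Z_3\|\le h)\le P(\|Z_1-Z_2\|\le h)^{8/5}.$$

The proof is given in Appendix 1.

*Remark 3.3* (a) An exponent $a$ in Lemma 3.2 leads to a term of order $m^an^{3-2a}$, so the Poisson estimate (4) needs $a>3/2$. Ordinary Gaussian hypercontractivity gives only $a=4/3$. The gain comes from the symmetry and convexity of balls.

(b) By (4), $\binom n2C(\min_{i<j}\|\mathbf X_i-\mathbf X_j\|)$ has a standard exponential limit. For $w\equiv1$, the convergence is uniform over all Gaussian laws and norms. The classical result in fixed finite dimension is due to Silverman and Brown (1978).

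## 4. The $k$NN estimator

Let $H_k(\chi)$ be the distance from $\chi$ to its $k$th nearest observation. With the box kernel, the estimator of Ferraty et al. (2012, Equation (8)) is $(k/n)\binom n2/N(H_k(\chi))$. Normalised at $\chi_0$, as in their Corollary 5.3 and their simulations, it becomes
$$\hat f_{0,k}(\chi)=\frac{N(H_k(\chi_0))}{N(H_k(\chi))}.$$
We give it the value $0$ when the denominator vanishes.

Its behaviour is governed by one increasing function. Let $r$ be the inverse of $\varphi_{\chi_0}$, and put
$$\Psi(p)=C(r(p)),\qquad 0<p<1.$$
For $0\le\theta<\infty$, we write $\Psi\in RV_\theta$ if $\Psi(ap)/\Psi(p)\to a^\theta$ as $p\to0$, for every $a>0$. The conditions on the number of neighbours are:

**(H2)** $k_n\to\infty$ and $k_n/n\to0$.

**(H3)** $n^2\Psi(k_n/n)\to\infty$.

**(H4)** $k_{n+1}/k_n\to1$.

**Theorem 4.1** *Assume (H1)–(H3) and $\Psi\in RV_\theta$. Then, for every $\chi\in\mathcal S$,*
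$$\operatorname*{plim}_{n\to\infty}\hat f_{0,k_n}(\chi)=f_0(\chi)^\theta.$$
*More precisely, for every $\eta>0$ there is $\delta\in(0,1)$ such that*
$$P\Big(\max_{k_n\le k\le\delta n}|\hat f_{0,k}(\chi)-f_0(\chi)^\theta|>\eta\Big)\to0.\tag{6}$$

The next result shows that neither regular variation nor (H3) can be dropped.

**Theorem 4.2** *Assume (H1), (H2) and (H4). Suppose that, for every $\chi\in\mathcal S$, $\hat f_{0,k_n}(\chi)$ converges in probability to a constant in $(0,\infty)$. Then $\Psi\in RV_\theta$ for some $\theta\ge0$, (H3) holds, and the limit is $f_0(\chi)^\theta$.*

*Remark 4.3* If $\theta<2$, then (H3) follows from (H2). If $\theta>2$ and $k_n\sim n^\beta$ with $0<\beta<1$, then (H3) holds for $\beta>1-2/\theta$ and fails for $\beta<1-2/\theta$.

*Proof of Theorem 4.1.* Fix $c>1$ and put $a=1/f_0(\chi)$. The variables $\varphi_\chi(H_k(\chi))$, $1\le k\le n$, are uniform order statistics. Represent them as ratios of sums of exponential variables and apply the strong law. With probability tending to one,
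$$c^{-1}k/n\le\varphi_\chi(H_k(\chi))\le ck/n\qquad\text{for all }k\ge k_n.$$
For $k\le\delta n$, this gives $H_k(\chi)\le\varphi_\chi^{-1}(c\delta)$. If $\delta$ is small enough, the definition of $f_0$ then yields
$$c^{-2}ak/n\le\varphi_{\chi_0}(H_k(\chi))\le c^2ak/n,\qquad k_n\le k\le\delta n.\tag{7}$$
Only (H1) and (H2) have been used so far.

Apply $\Psi$ to (7). After decreasing $\delta$, regular variation shows that $C(H_k(\chi))$ is within a factor $c^{2\theta+1}$ of $a^\theta\Psi(k/n)$. By (H3), all the values $m_n(H_k(\chi))$ then exceed a deterministic sequence tending to infinity. Hence (5) gives, with probability tending to one,
$$c^{-2\theta-2}\le\frac{N(H_k(\chi))}{\binom n2a^\theta\,\Psi(k/n)}\le c^{2\theta+2},\qquad k_n\le k\le\delta n.$$
The same holds at $\chi_0$ with $a=1$. Thus $\hat f_{0,k}(\chi)$ is within a factor $c^{4\theta+4}$ of $f_0(\chi)^\theta$. Choosing $c$ close to $1$ proves (6). ∎

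*Proof of Theorem 4.2.* Write $p_n=k_n/n$ and $H=H_{k_n}$. By (7),
$$\operatorname*{plim}_{n\to\infty}\varphi_{\chi_0}(H(\chi))/p_n=1/f_0(\chi),\qquad\chi\in\mathcal S.\tag{8}$$
The limit of the estimator at $\chi_0$ is positive, so $P(N(H(\chi_0))=0)\to0$. By (8), $P(N(r(ap_n))=0)\to0$ for every $a>1$. In view of (4), this forces
$$n^2\Psi(ap_n)\to\infty\qquad\text{for every }a>1.\tag{9}$$

For each $a>1$, choose $\chi_a\in\mathcal S$ with $f_0(\chi_a)=1/a$. By assumption, $N(H(\chi_a))/N(H(\chi_0))$ converges in probability to some $G(a)\in(0,\infty)$. If $1<a'<a<a''$, then (8) shows that, with probability tending to one,
$$H(\chi_{a'})\le r(ap_n)\le H(\chi_{a''}).$$
Therefore $G$ is non-decreasing, and $N(r(ap_n))/N(H(\chi_0))$ converges in probability to $G(a)$ at each continuity point of $G$.

Let $a$ and $b$ be continuity points. By (5) and (9),
$$\Psi(bp_n)/\Psi(ap_n)\to G(b)/G(a).$$
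Since $\Psi$ is monotone and continuity points are dense, the limit is unchanged if $a$ and $b$ on the left are replaced by numbers tending to $a$ and $b$.

Fix a continuity point $a$. For small $p$, let $n(p)$ be the largest $n$ with $ap_n\ge p$. As $p\to0$, we have $n(p)\to\infty$, and (H4) gives $p/p_{n(p)}\to a$. Consequently,
$$\Psi(sp)/\Psi(p)\to G(sa)/G(a)\in(0,\infty)$$
for all but countably many $s>1$. Positive finite limits on a set of $s$ of positive measure imply regular variation (Bingham, Goldie, and Teugels 1987, Theorem 1.4.1). The index is non-negative because $\Psi$ increases. Now (9) implies (H3), and Theorem 4.1 identifies the limit. ∎

## 5. The value of the exponent

We call the estimator *consistent for the reference curve $\chi_0$* if $\operatorname{plim}\hat f_{0,k_n}=f_0$ on $\mathcal S$ for some sequence satisfying (H2) and (H4). By Section 4, this is equivalent to $\Psi\in RV_1$, and then every sequence satisfying (H2) works.

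By (1) and monotonicity, the property $\Psi\in RV_\theta$ does not depend on $w$. We therefore take $w\equiv1$ in the proofs of this section.

### 5.1. Arbitrary norms

Let $D(h)=h\phi'(h)/\phi(h)$, where $\phi'$ is the right derivative. This is the effective dimension of $\gamma$ at scale $h$.

**Theorem 5.1** *Assume (H1) and let $\chi_0=0$.*

*(i) If $-\log\phi$ is regularly varying at zero with index $-\alpha<0$, then $\Psi\in RV_\theta$ with $\theta=2^{\alpha/2}$.*

*(ii) The estimator is consistent if and only if $D$ is slowly varying at zero.*

*Proof.* Here $\Psi(\phi(h))=\phi(h/\sqrt2)$. If $\phi(h)=p$ and $\phi(h')=ap$, then
$$\log a=\int_h^{h'}D(u)\frac{du}u,\qquad\log\frac{\Psi(ap)}{\Psi(p)}=\int_h^{h'}D(u/\sqrt2)\frac{du}u.$$
So $D(h/\sqrt2)/D(h)\to\theta$ implies $\Psi\in RV_\theta$. This proves sufficiency in (ii). It also proves (i), because $-\log\phi$ is convex and the monotone density theorem gives $D\sim-\alpha\log\phi$.

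Conversely, let $\Psi\in RV_1$. Cordero-Erausquin, Fradelizi, and Maurey (2004) proved that the centred Gaussian measure of $e^tA$ is log-concave in $t$, for every symmetric convex set $A$ in finite dimension. This extends to balls of $\mathcal F$ by the approximation in Section A.1. Hence $D$ is non-increasing.

It follows that $\Delta(h)=\log\{\phi(h)/\phi(h/\sqrt2)\}$ is bounded away from zero as $h\to0$, and that
$$D(h)\log\sqrt2\le\Delta(h)\le D(h/\sqrt2)\log\sqrt2.$$
Also, $\Delta(h/\sqrt2)=\log\{\Psi(\phi(h))/\Psi(\phi(h/\sqrt2))\}$. Potter's bounds (Bingham et al. 1987, Theorem 1.5.6) give $|\Delta(h/\sqrt2)-\Delta(h)|=o(1+\Delta(h))$. Therefore
$$1\le\frac{D(h/\sqrt2)}{D(h)}\le\frac{\Delta(h/\sqrt2)}{\Delta(\sqrt2h)}\to1.$$
Being monotone, $D$ is slowly varying. ∎

### 5.2. Hilbert spaces

Now let $\mathcal F$ be a Hilbert space. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $Q$, with orthonormal eigenvectors $e_j$. Put
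$$M(t)=\#\{j:\lambda_j\ge1/t\},\qquad\xi_j=\langle\chi_0,e_j\rangle/\sqrt{\lambda_j}.$$

**Theorem 5.2** *Assume (H1). Suppose that $M$ is regularly varying at infinity with index $\tau\in[0,1)$, and that $J^{-1}\sum_{j\le J}\xi_j^2\to\sigma^2<\infty$. Then $\Psi\in RV_\theta$ with*
$$\theta=\Big(\frac{2^\tau}{1+\sigma^2\tau}\Big)^{1/(1-\tau)}.$$

We have $\sigma^2=0$ for $\chi_0=0$, and $\sigma^2=1$ for $\gamma$-almost every $\chi_0$ by the strong law. When $0<\tau<1$, this gives $\theta>1$ in the first case and $\theta<1$ in the second. The estimator thus exaggerates density ratios among smooth curves and understates them among smooth shifts of a typical curve.

The next theorem needs no regularity of the eigenvalues.

**Theorem 5.3** *Assume (H1). If $M$ is slowly varying, the estimator is consistent for $\chi_0=0$ and for $\gamma$-almost every $\chi_0$. Otherwise, it is inconsistent for $\chi_0=0$ and for $\gamma$-almost every $\chi_0$.*

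For instance, the first alternative holds if $\lambda_j=\exp(-j^a)$ with $a>0$. The second holds as soon as $\lambda_j\ge j^{-b}$ for some $b>0$ and infinitely many $j$.

Both theorems rest on a criterion proved in Appendix 1. Define the decreasing functions
$$\mu_0(t)=\sum_j\Big\{\frac{\lambda_j}{1+t\lambda_j}+\frac{\lambda_j\xi_j^2}{(1+t\lambda_j)^2}\Big\},\qquad\mu_1(t)=\sum_j\frac{2\lambda_j}{1+2t\lambda_j}.$$

**Lemma 5.4** *For every $\chi_0\in\mathcal F$ and $\theta\ge0$, $\Psi\in RV_\theta$ if and only if $\mu_1^{-1}(x)/\mu_0^{-1}(x)\to\theta$ as $x\to0$.*

In the two proofs below, $u_j=t\lambda_j$ and
$$d_i(t)=\sum_j\Big(\frac{u_j}{1+u_j}\Big)^i=t^i\int_0^\infty\frac{dM(y)}{(t+y)^i},\qquad i=1,2.$$
Both functions tend to infinity with $t$. For $0\le\tau<1$, Karamata's theorem for Stieltjes transforms (Bingham et al. 1987, Theorem 1.7.4) shows that $d_i$ is regularly varying with index $\tau$ if and only if $M$ is.

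*Proof of Theorem 5.2.* The function $d_1$ is concave, so $d_1-d_2=td_1'=(\tau+o(1))d_1$ by the monotone density theorem. The weights $\{u_j/(1+u_j)\}^i$ lie in $[0,1]$ and are non-increasing in $j$. Summation by parts therefore gives
$$\sum_j\xi_j^2\Big(\frac{u_j}{1+u_j}\Big)^i=(\sigma^2+o(1))\,d_i(t),\qquad i=1,2.$$
Subtracting the case $i=2$ from the case $i=1$, we obtain
$$t\mu_0(t)=d_1(t)+\sum_j\frac{\xi_j^2u_j}{(1+u_j)^2}\sim(1+\sigma^2\tau)\,d_1(t).$$
On the other hand, $t\mu_1(t)=d_1(2t)\sim2^\tau d_1(t)$. Hence $\mu_0$ and $\mu_1$ are regularly varying with index $\tau-1<0$, and $\mu_1/\mu_0\to\theta^{1-\tau}$. Inversion gives $\mu_1^{-1}/\mu_0^{-1}\to\theta$, and Lemma 5.4 applies. ∎

*Proof of Theorem 5.3.* The first assertion is Theorem 5.2 with $\tau=0$.

For the second, suppose that the estimator is consistent for some $\chi_0$. By Lemma 5.4, $s=\mu_1^{-1}(\mu_0(t))$ satisfies $s\sim t$. Since $|\mu_1'|\le4d_2(t)/t^2$ on $[t/2,\infty)$,
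$$t\{\mu_0(t)-\mu_1(t)\}=t\{\mu_1(s)-\mu_1(t)\}=o(d_2(t)).\tag{10}$$
A direct computation gives
$$t\{\mu_0(t)-\mu_1(t)\}=R(t)+\sum_j\frac{(\xi_j^2-1)u_j}{(1+u_j)^2},\qquad R(t)=\sum_j\frac{u_j^2}{(1+u_j)^2(1+2u_j)}.\tag{11}$$

If $\chi_0=0$, the left side of (11) has absolute value $\sum_ju_j/\{(1+u_j)(1+2u_j)\}\ge R(t)$. So (10) implies $R=o(d_2)$.

Suppose instead that (10) holds on a set of $\chi_0$ that is not $\gamma$-null. Under $\gamma$, the series involving $\xi_j$ in (11) has mean zero and variance at most $2d_2(t)$. Every sequence $t_n\to\infty$ thus has a subsequence along which this series is almost surely $o(d_2)$. Comparing with (10), we again obtain $R=o(d_2)$.

In both cases,
$$td_2'(t)=2\sum_j\frac{u_j^2}{(1+u_j)^3}\le4R(t)=o(d_2(t)).$$
Hence $d_2$ is slowly varying, and so is $M$. ∎

## 6. Some consequences

We begin with the example of Ferraty et al. (2012, Section 6.2).

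**Corollary 6.1** *Let $\mathbf X$ be standard Brownian motion in $L^2[0,1]$, and assume (H2).*

*(i) Let $\chi_0=0$. If $\chi$ is absolutely continuous, with $\chi(0)=0$ and $\chi'\in L^2[0,1]$, then*
$$\operatorname*{plim}_{n\to\infty}\hat f_{0,k_n}(\chi)=f_0(\chi)^2=\exp\Big\{-\int_0^1\chi'(t)^2\,dt\Big\}.$$

*(ii) For almost every Brownian path $\chi_0$, held fixed, and every $g\in C^2[0,1]$ with $g(0)=g'(1)=0$,*
$$\operatorname*{plim}_{n\to\infty}\hat f_{0,k_n}(\chi_0+g)=f_0(\chi_0+g)^{8/9}=\exp\Big\{\frac89\int_0^1\Big(g''\chi_0-\frac12g'^2\Big)dt\Big\}.$$

*Proof.* We have $\lambda_j=\pi^{-2}(j-1/2)^{-2}$, so $\tau=1/2$. Theorem 5.2 gives $\theta=2$ in (i) and $\theta=8/9$ in (ii).

In (i), the classical formula $\phi(h)\sim4\pi^{-1/2}h\exp\{-1/(8h^2)\}$ (see Nazarov and Petrova 2023) shows that $\Psi(p)/p^2\to\infty$, so (H3) holds. In (ii), (H3) holds by Remark 4.3, and $f_0$ is given by (2) with $\ell=-g''$. Theorem 4.1 completes the proof. ∎

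*Remark 6.2* For Brownian motion in the supremum norm, $\phi(h)\sim(4/\pi)\exp\{-\pi^2/(8h^2)\}$. With $\chi_0=0$, this gives $\Psi(p)\sim\pi p^2/4$, so the limit under (H2) is again $f_0^2$. By (1), the same is true of every law satisfying (H1) with respect to Wiener measure, such as the Ornstein–Uhlenbeck process started at zero.

In the simulations of Ferraty et al. (2012), $k$ is chosen by the bootstrap or by minimising the true error. No selection rule with values in $[k_n,n]$ can remove the bias. In Corollary 6.1, $k_n$ may tend to infinity arbitrarily slowly.

**Corollary 6.3** *Under the assumptions of Theorem 4.1 with $\theta\ne1$, there are $\chi_1,\chi_2\in\mathcal S$ and $\eta>0$ such that*
$$P\Big(\min_{k_n\le k\le n}\ \max_{i=1,2}|\hat f_{0,k}(\chi_i)-f_0(\chi_i)|\ge\eta\Big)\to1.$$

*Proof.* Choose $\chi_1$ with $f_0(\chi_1)=1/2$, and put $\eta=|2^{-\theta}-1/2|/2\le1/4$. By (6), this curve settles the range $k\le\delta n$, for some $\delta\in(0,1)$.

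With probability tending to one, $H_k(\chi_0)\ge h_0:=r(\delta/2)$ for all $k>\delta n$. Choose $\varepsilon\in(0,h_0/2)$ such that $C(h)/C(h+\varepsilon)\ge0.9$ for all $h\ge h_0$.

The space $Q\mathcal F^*$ is infinite-dimensional, and the Cameron–Martin unit ball is compact in $\mathcal F$. So there are curves $g=Q\ell$ with $\ell(g)=2$ and arbitrarily small norm. Changing sign, we may assume $\ell(\chi_0)\ge0$. By (2), we can choose such a $g$ with $\|g\|\le\varepsilon$ for which $\chi_2=\chi_0+g$ satisfies $f_0(\chi_2)\le1/2$.

Since $|H_k(\chi_2)-H_k(\chi_0)|\le\varepsilon$, (5) shows that $\hat f_{0,k}(\chi_2)\ge3/4$ for all $k>\delta n$, with probability tending to one. ∎

Consistency is restored by counting neighbours of the reference curve in place of close pairs. This is the principle behind nearest neighbour estimators of density ratios (see, for example, Lin, Ding, and Han 2023).

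**Corollary 6.4** *Under (H1) and (H2), for every $\chi_0\in\mathcal F$ and $\chi\in\mathcal S$,*
$$\operatorname*{plim}_{n\to\infty}\frac{k_n}{\#\{i:\|\mathbf X_i-\chi_0\|\le H_{k_n}(\chi)\}}=f_0(\chi).$$

*Proof.* Let $0<a'<1/f_0(\chi)<a''$. By (8), which uses only (H1) and (H2), the denominator lies between the numbers of observations in $B(\chi_0,r(a'k_n/n))$ and $B(\chi_0,r(a''k_n/n))$, with probability tending to one. These are binomial variables with diverging means $a'k_n$ and $a''k_n$. Apply Chebyshev's inequality, then let $a'$ and $a''$ tend to $1/f_0(\chi)$. ∎

## 7. Conclusions

For Gaussian functional data, the kernel and $k$NN estimators of a surrogate density can have different limits. With a common bandwidth, the count of close pairs cancels when the estimator is normalised at a reference curve. With nearest neighbour radii it does not, and under the conditions of Theorem 4.1 it raises the target to a power. This power depends on the norm, the covariance and the roughness of the reference curve.

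When $\theta>0$, the limit orders any finite set of curves in $\mathcal S$ in the same way as $f_0$, but density ratios are correct only when $\theta=1$. We have treated the box kernel only, and have not studied rates of convergence.

## Appendix 1. Proofs of technical lemmas

### A.1. Proof of Lemma 3.2

We insert an improved logarithmic Sobolev inequality of Fathi, Indrei, and Ledoux (2016) into the argument of Gross (1975). Other improvements of hypercontractivity under symmetry are given by Nakamura and Tsuji (2022).

By separability, $\|x\|=\sup_j|\ell_j(x)|$ for some sequence $\ell_j\in\mathcal F^*$. It suffices to treat the seminorm $\max_{j\le J}|\ell_j(x)|$, since the events concerned decrease to those of the lemma as $J\to\infty$.

Let $\gamma_J$ be the standard Gaussian measure on $\mathbb R^J$, and let $P_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\Delta-x\cdot\nabla$. The variables $(Z_1-Z_2)/\sqrt2$ and $(Z_1-Z_3)/\sqrt2$ have law $\gamma$ and correlation $1/2=e^{-2t_0}$, where $t_0=\frac12\log2$. We must therefore show that
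$$\int1_A\,P_{2t_0}1_A\,d\gamma_J=\|P_{t_0}1_A\|_2^2\le\gamma_J(A)^{8/5}\tag{A1}$$
for every symmetric convex set $A\subset\mathbb R^J$ with non-empty interior.

For a smooth positive function $g$, put
$$\operatorname{Ent}(g)=\int g\log\frac{g}{\int g\,d\gamma_J}\,d\gamma_J,\qquad I(g)=\int\frac{|\nabla g|^2}g\,d\gamma_J.$$
Theorem 1 of Fathi et al. (2016) gives $\operatorname{Ent}(g)\le I(g)/4$ whenever the probability measure proportional to $g\,d\gamma_J$ is centred and satisfies the Poincaré inequality with constant $1$. Both conditions hold if $g$ is even and log-concave, the second by Brascamp and Lieb (1976).

For $t>0$, the function $g_t=P_t1_A$ is bounded, smooth, positive and even. It is log-concave by Prékopa's theorem. Mehler's formula shows that the eigenvalues of $-\nabla^2\log g_t$ are at most $(e^{2t}-1)^{-1}$. Thus $\nabla\log g_t$ grows at most linearly, which justifies the differentiation and integration by parts below.

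Let $q=q(t)=1+e^{4t}/4$, so that $q'=4(q-1)$. Since $g_t^q$ is even and log-concave,
$$\frac d{dt}\log\|g_t\|_{q}=\frac{q'\operatorname{Ent}(g_t^q)-(q-1)I(g_t^q)}{q^2\int g_t^q\,d\gamma_J}\le0.$$
As $q(0)=5/4$ and $q(t_0)=2$, we obtain $\|P_{t_0}1_A\|_2\le\|1_A\|_{5/4}=\gamma_J(A)^{4/5}$. This is (A1). ∎

### A.2. Proof of Lemma 5.4

We use exponential tilting, the classical method for Hilbert small balls (see Nazarov and Petrova 2023). Let $F_0$ and $F_1$ be the distribution functions of $S_0=\|Z-\chi_0\|^2$ and $S_1=2\|Z\|^2$, so that $\Psi(F_0(x))=F_1(x)$.

Each $\log F_i$ is concave, being an increasing concave function of $\sqrt x$. Let $T_i(x)$ be twice its right derivative. Then $T_i(x)\to\infty$ as $x\to0$.

*Step 1: the size of $T_i$.* We drop the index $i$. Under the probability with density proportional to $e^{-tS/2}$, the coordinates of $Z$ remain independent and Gaussian. A direct computation shows that $S$ then has mean $\mu(t)$ and variance $v(t)=-2\mu'(t)$.

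Termwise inspection shows that $v(t)$ decreases, that $t^3v(t)$ increases, and that $t^2v(t)\ge2d_2(t)\to\infty$. In particular, $v\ge v(t)/8$ on $(0,2t]$, so
$$|\mu(s)-\mu(t)|\ge\frac{v(t)}{16}\min(|s-t|,t),\qquad s>0.\tag{A2}$$

Take $t=T(x)$. The log-concave function $y\mapsto e^{-ty/2}F(y)$ is maximal at $x$. After normalisation, it is the density of $S+2\mathcal E/t$, where $S$ has the tilted law and $\mathcal E$ is an independent standard exponential variable. A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers 1951). Therefore, as $x\to0$,
$$|x-\mu(t)|\le2/t+\sqrt{3\{v(t)+4/t^2\}}=o(tv(t)).$$
The bound $|y-\mu(t)|=o(tv(t))$ then holds uniformly for $y\in[x,x+1/t]$. By (A2), $\mu^{-1}(y)\sim t$ uniformly on this interval. Taking first $y=x$, and then a general $y$, we conclude that
$$T(x)\sim\mu^{-1}(x),\qquad\sup_{x\le y\le x+1/T(x)}\Big|\frac{T(y)}{T(x)}-1\Big|\to0.\tag{A3}$$

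*Step 2: the criterion.* By (A3), it remains to show that $\Psi\in RV_\theta$ if and only if $T_1/T_0\to\theta$.

If $F_0(x)=p$ and $F_0(y)=ap$, then
$$\log a=\frac12\int_x^yT_0(z)\,dz,\qquad\log\frac{\Psi(ap)}{\Psi(p)}=\frac12\int_x^yT_1(z)\,dz.$$
So $T_1/T_0\to\theta$ implies $\Psi\in RV_\theta$.

Conversely, let $\Psi\in RV_\theta$. Put $T^*=\max\{T_0(x),T_1(x)\}$ and $y=x+1/T^*$. By (A3),
$$\log\frac{F_i(y)}{F_i(x)}=\frac{T_i(x)}{2T^*}+o(1),\qquad i=0,1.$$
The convergence $\Psi(ap)/\Psi(p)\to a^\theta$ is locally uniform in $a$, because $\Psi$ is monotone. Hence $\{T_1(x)-\theta T_0(x)\}/T^*\to0$. One of the two ratios $T_i(x)/T^*$ equals $1$, so $T_0(x)/T^*$ stays bounded away from zero. It follows that $T_1/T_0\to\theta$. ∎
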